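# The effect of projection on the asymptotic error of temporal-difference learning with constant step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** The dependence of the mean-square error of projected TD(λ) on the projection set is analyzed as the constant step-size $\gamma$ tends to zero. The underlying Markov chain is stationary and satisfies the moment and mixing conditions of Tadić (2006). The projection set is compact, convex and contains the temporal-difference solution. For every fixed set with nonempty interior, the time-averaged error in the norm induced by the mean dynamics is shown to be $\frac12\gamma\operatorname{tr}\Gamma+o(\gamma)$, where $\Gamma$ is the asymptotic covariance of the noise. This yields the best Euclidean constant for fixed sets. The expansion need not be uniform in the set. In dimension $d\ge2$, the best constant valid simultaneously for all sets in a given ball is determined, in the induced norm and up to a factor $O(d^{3/2})$, by the truncated variation of the noise. It is positive unless the noise vanishes, and it can be arbitrarily large while $\Gamma=0$ and the noise is bounded by one.

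**Keywords** Temporal-difference learning · Stochastic approximation · Projection · Lower bounds · Truncated variation

## 1. Introduction

This paper is concerned with the best possible error bounds for projected temporal-difference learning with linear function approximation and a constant step-size.

Tadić (2006) proved that the asymptotic mean-square error of this algorithm is at most a constant times the step-size. His theorem allows any compact convex projection set containing the solution, and its constant depends on that set only through its size. He regarded the constant as conservative but very hard to improve, and expected projection to be beneficial as a rule. The tightness of the linear rate was supported by analogy with an unprojected recursion driven by independent noise.

Here these questions are answered for a stationary chain, under the same moment and mixing conditions. The answer depends on the order in which the set is chosen and the step-size is sent to zero.

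For a fixed set, a conservation law holds. All sets with nonempty interior give the same first-order error in the norm induced by the mean dynamics. Projection only redistributes this error among directions, and a thin cone can concentrate it in any prescribed direction.

For bounds that are uniform in the set, as Tadić's is, the asymptotic covariance is not the relevant quantity. Fluctuations which would otherwise cancel strike the walls of a cone with opening of order $\sqrt\gamma$, and every correction moves the iterate away from the apex. This effect is measured by a truncated variation of the noise. The main result shows that, up to a factor depending only on the dimension, no convex set does more harm than such a cone.

Section 2 contains the assumptions, the main results and a comparison with earlier work. Properties of the noise are established in Section 3, and the main results are proved in Section 4. Special cases and examples are treated in Sections 5 and 6.

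## 2. Main results

Let $\{X_n\}$ be a Markov chain in $R^{d'}$ with kernel $P$. The algorithm is

$$\theta_{n+1}=P_Q(\theta_n+\gamma\delta_{n+1}e_{n+1}),\qquad e_{n+1}=\sum_{i=0}^n(\alpha\lambda)^{n-i}\phi(X_i),$$

$$\delta_{n+1}=c(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n).$$

Here $\alpha\in(0,1)$, $\lambda\in[0,1]$, the cost $c$ and the $R^d$-valued feature map $\phi$ are Borel, $P_Q$ is the Euclidean projection onto $Q$, and $\theta_0\in Q$ is deterministic. Put $\tilde c(x)=\int c(x,x')P(x,dx')$. The following conditions are used.

**A1.** *The chain has a unique invariant probability measure $\pi$, and $X_0$ has law $\pi$.*

**A2.** *For some $f\in L^4(\pi)$ and all $x$, $\|\phi(x)\|\le f(x)$ and $\int|c(x,x')|^4P(x,dx')\le f^4(x)$.*

**A3.** *For some $g\in L^2(\pi)$, all $x$, all $n\ge0$, and both $\psi=\phi^T$ and $\psi=\tilde c$,*

$$\sum_{m=0}^\infty\Big\|\int\phi(x')(P^n\psi)(x')(P^m-\pi)(x,dx')\Big\|\le g(x).$$

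**A4.** *The matrix $\int\phi\phi^Td\pi$ is positive definite.*

Apart from the stationary start, these conditions follow from those of Tadić (2006). Neither bounded features nor geometric ergodicity is required.

By A1, the chain extends to a stationary ergodic sequence indexed by all integers. Let $\mathcal F_n=\sigma\{X_k:k\le n\}$, $\bar e_{n+1}=\sum_{i\ge0}(\alpha\lambda)^i\phi(X_{n-i})$ and

$$A_{n+1}=\bar e_{n+1}(\alpha\phi(X_{n+1})-\phi(X_n))^T,\qquad b_{n+1}=\bar e_{n+1}c(X_n,X_{n+1}).$$

Put $A_*=EA_1$, $\theta_*=-A_*^{-1}Eb_1$ and $S=-\frac12(A_*+A_*^T)$. The matrix $S$ is positive definite, with extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Write $\|x\|_S^2=x^TSx$. For $\lambda=1$, this is the squared $L^2(\pi)$ norm of $x^T\phi$. For $\lambda=0$, it is the criterion of Liu and Olshevsky (2021).

The noise at the solution is $\xi_n=A_n\theta_*+b_n$. Let

$$\Xi_n=\sum_{k=1}^n\xi_k,\qquad \Gamma=\lim_{n\to\infty}\frac{E(\Xi_n\Xi_n^T)}n,\qquad \zeta_n=\sum_{k\ge1}E(\xi_{n+k}\mid\mathcal F_n).$$

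Fix $\rho>0$, and let $\mathcal Q$ be the family of compact convex sets with $\theta_*\in Q\subset\{\theta:\|\theta-\theta_*\|\le\rho\}$. The errors considered are

$$\mathcal E(Q,\gamma)=\limsup_{n\to\infty}E\|\theta_n-\theta_*\|^2,\qquad
\mathcal E_S(Q,\gamma)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^NE\|\theta_n-\theta_*\|_S^2.$$

All statements hold for any choice of the initial points. Let $\Pi_Q$ be the orthogonal projector onto the span of $Q-\theta_*$.

**Theorem 1.** *Let A1–A4 hold. Then, for every $Q\in\mathcal Q$,*

$$\lim_{\gamma\to0}\gamma^{-1}\mathcal E_S(Q,\gamma)=\tfrac12\operatorname{tr}(\Pi_Q\Gamma).$$

For $Q\ne\{\theta_*\}$, let $\mu_Q^-$ and $\mu_Q^+$ be the infimum and supremum of $\|x\|_S^2/\|x\|^2$ over nonzero $x\in Q-\theta_*$.

**Theorem 2.** *Let A1–A4 hold. Then, for every $Q\in\mathcal Q$ other than $\{\theta_*\}$,*

$$\frac{\operatorname{tr}(\Pi_Q\Gamma)}{2\mu_Q^+}\le\liminf_{\gamma\to0}\frac{\mathcal E(Q,\gamma)}\gamma\le\limsup_{\gamma\to0}\frac{\mathcal E(Q,\gamma)}\gamma\le\frac{\operatorname{tr}(\Pi_Q\Gamma)}{2\mu_Q^-}.\tag1$$

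*Moreover,*

$$\sup_{Q\in\mathcal Q}\limsup_{\gamma\to0}\frac{\mathcal E(Q,\gamma)}\gamma=\frac{\operatorname{tr}\Gamma}{2\mu_{\min}},\tag2$$

*and the corresponding infimum over sets with nonempty interior is $\operatorname{tr}\Gamma/(2\mu_{\max})$.*

To state the uniform result, define for a unit vector $w$ and $\tau\ge0$

$$V_\ell(w,\tau)=\min\Big\{\sum_{k=1}^\ell|w^T\xi_k+R_k-R_{k-1}|:\ |R_0|,\dots,|R_\ell|\le\tau\Big\}.$$

This *truncated variation* is the least total variation of a path staying within distance $\tau$ of $\{w^T\Xi_k\}_{0\le k\le\ell}$. Let

$$T(w,\tau)=\lim_{\ell\to\infty}\frac{EV_\ell(w,\tau)}\ell,\qquad D=\sup\sum_{i=1}^d\tau_iT(w_i,\tau_i),$$

where the supremum is over orthonormal bases $w_1,\dots,w_d$ and levels $\tau_i>0$. Finally, let

$$D'=\tfrac12\operatorname{tr}\Gamma+\tfrac12E\big(\|\zeta_1\|^2-(\|\zeta_1\|-\|\xi_1\|)_+^2\big).$$

**Theorem 3.** *Let A1–A4 hold and $d\ge2$. Then $D$ is finite, and $D>0$ unless $\xi_1=0$ w.p.1. There is an absolute constant $C_0$ such that*

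$$\Big(1-\frac1d\Big)D\le\liminf_{\gamma\to0}\sup_{Q\in\mathcal Q}\frac{\mathcal E_S(Q,\gamma)}\gamma\le\limsup_{\gamma\to0}\sup_{Q\in\mathcal Q}\frac{\mathcal E_S(Q,\gamma)}\gamma\le\min\{C_0d^{3/2}D,\ D'\}.\tag3$$

*The same holds for $\mathcal E$ if the lower bound is divided by $\mu_{\max}$ and the upper bound by $\mu_{\min}$.*

Thus, in dimension at least two, the linear rate in a uniform bound cannot be improved for any problem with nonzero noise. The gap in (3) does not depend on the chain, the features, $\alpha$, $\lambda$ or $\rho$. Section 6.2 shows that the supremum and the limit in (2) cannot be interchanged. The sets responsible for this necessarily depend on $\gamma$.

Since Tadić (2006), finite-time bounds have been obtained for projection onto a ball (Bhandari, Russo, & Singal, 2018) and without projection (Srikant & Ying, 2019; Durmus et al., 2021). They are upper bounds involving mixing constants. Diffusion approximations around an unconstrained solution are classical (Kushner & Yin, 1997; see Forzo et al., 2026, for temporal-difference learning).

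The work closest to Theorems 1 and 2 is that of Buche and Kushner (2002), who obtain reflected diffusion limits when the solution lies on the boundary. For a diffusion reflected normally in a cone, the identity in Theorem 1 is what Itô's formula suggests. Here it is proved for the second moments of the algorithm and for arbitrary compact convex sets. That a tighter convex constraint can increase the risk is known for least squares (Al-Ghattas, 2026).

The lower bound in Theorem 3 comes from a bias of order $\sqrt\gamma$. Under uniform ergodicity and boundedness, the bias without projection is $O(\gamma)$ (Huo, Chen, & Xie, 2022). Zhang et al. (2024) found a bias of order $\sqrt\gamma$ in nonsmooth contractive recursions with independent noise. The bias found here persists when $\Gamma=0$. No earlier characterization of the uniform constant is known to the present author.

## 3. Preliminary results

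The norm of $L^2$ is denoted by $\|\cdot\|_2$. Conditions A1–A4 are assumed in all lemmas.

*Outline of the results of Section 3:* Lemma 1 is a martingale decomposition in the manner of Gordin (1969), and is the stationary form of the Poisson equations used by Tadić (2006). Lemma 2 collects properties of the truncated variation (for this notion, see Łochowski & Miłoś, 2013). Lemma 3 is the main step towards the upper bound in (3). It concerns a discrete sweeping process (Moreau, 1977). Its proof adapts the interior-ball estimate of Tanaka (1979), with the ball replaced by John's ellipsoid and the noise approximated at a different level along each axis.

**Lemma 1.** *$S$ is positive definite. The series defining $\zeta_n$ and $Z_n=\sum_{k\ge1}E(A_{n+k}-A_*\mid\mathcal F_n)$ converge in $L^2$. The sequences*

$$m_{n+1}=\xi_{n+1}+\zeta_{n+1}-\zeta_n,\qquad A_{n+1}-A_*+Z_{n+1}-Z_n$$

*are martingale differences, and $\Gamma=E(m_1m_1^T)$. For every symmetric matrix $B$,*

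$$E(\xi_1^TB\xi_1+2\xi_1^TB\zeta_1)=\operatorname{tr}(B\Gamma).\tag4$$

**Proof:** Let $\varrho_i=E(\theta^T\phi(X_0)\,\theta^T\phi(X_i))$. Since $|\varrho_i|\le\varrho_0$,

$$\theta^TS\theta=\varrho_0-\alpha(1-\lambda)\sum_{i\ge0}(\alpha\lambda)^i\varrho_{i+1}\ge\frac{1-\alpha}{1-\alpha\lambda}\varrho_0,$$

which is positive for $\theta\neq0$ by A4.

By A2, $A_n$ and $b_n$ belong to $L^2$. For $k\ge0$, write $A_{k+1}-A_*=\sum_{i\ge0}(\alpha\lambda)^iY_{k,i}$, where $Y_{k,i}$ is $\phi(X_{k-i})(\alpha\phi(X_{k+1})-\phi(X_k))^T$ minus its mean. The Markov property and A3 give

$$\sum_{k\ge i}\|E(Y_{k,i}\mid\mathcal F_0)\|\le2g(X_0).$$

The remaining $i$ terms, those with $k<i$, are uniformly bounded in $L^2$. As $\sum_i(1+i)(\alpha\lambda)^i<\infty$, the sum $\sum_k\|E(A_{k+1}-A_*\mid\mathcal F_0)\|$ belongs to $L^2$. The same argument applies to $b_n$. Hence both series converge, and the martingale properties follow by conditioning.

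The identity $\Xi_n=\sum_{k=1}^nm_k+\zeta_0-\zeta_n$ identifies $\Gamma$. To obtain (4), apply the quadratic form of $B$ to $\xi_1+\zeta_1=m_1+\zeta_0$ and take expectations. □

**Lemma 2.** *The limit $T(w,\tau)$ exists and is convex, nonincreasing and continuous in $\tau$. For every $L<\infty$,*

$$\Delta_\ell(L):=\sup_{\|w\|=1,\ 0\le\tau\le L}|\ell^{-1}V_\ell(w,\tau)-T(w,\tau)|\to0\quad\text{in }L^2.\tag5$$

*Moreover, $\operatorname{tr}\Gamma\le13D$, and $D>0$ unless $\xi_1=0$ w.p.1.*

**Proof:** $V_\ell$ is superadditive over adjacent time intervals, convex and nonincreasing in $\tau$, and at most $\sum_{k\le\ell}\|\xi_k\|$. By Kingman's (1968) ergodic theorem, $V_\ell/\ell$ converges w.p.1 to $T=\sup_\ell EV_\ell/\ell$. Clipping the $R_k$ shows that

$$|V_\ell(w,\tau)-V_\ell(w',\tau')|\le\|w-w'\|\sum_{k\le\ell}\|\xi_k\|+2\ell|\tau-\tau'|.\tag6$$

Thus the convergence is uniform on compact sets w.p.1. The squares of $\ell^{-1}\sum_{k\le\ell}\|\xi_k\|$ are uniformly integrable, so (5) follows.

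Next, $V_\ell(w,\tau)\ge|w^T\Xi_\ell|-2\tau$. The choice $\tau=E|w^T\Xi_\ell|/4$ gives

$$\sup_\tau\tau T(w,\tau)\ge(E|w^T\Xi_\ell|)^2/(8\ell).$$

With $\ell=1$, this proves the positivity claim. By Lemma 1 and the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961), $\ell^{-1/2}w^T\Xi_\ell$ is asymptotically centered normal with variance $w^T\Gamma w$. It is also bounded in $L^2$. Therefore the right-hand side has a limit which is at least $w^T\Gamma w/13$. Summation over a basis completes the proof. □

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $M>d^{3/2}D$, and let $\ell$ be sufficiently large. Let $K$ be any $\mathcal F_0$-measurable closed convex set that contains $0$ and takes finitely many values. Define*

$$y_0=0,\qquad y_k=P_K(y_{k-1}+\xi_k),\qquad \tilde p_k=y_{k-1}+\xi_k-y_k.$$

*Then*

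$$E\Big(\max_{k\le\ell}\|y_k\|^2+\sum_{k=1}^\ell y_k^T\tilde p_k\Big)\le C_0\ell M.$$

*The threshold for $\ell$ does not depend on $K$.*

**Proof:** Put $r=(\ell M)^{1/2}$, $Y=\max_{k\le\ell}\|y_k\|$ and $H_k=\sum_{j\le k}y_j^T\tilde p_j$. The vector $\tilde p_k$ is an outward normal to $K$ at $y_k$. Hence $H_k$ is nondecreasing. Also $\|\tilde p_k\|\le\|\xi_k\|$, because $y_{k-1}\in K$.

*Geometry.* Apply John's (1948) theorem to $K_r=K\cap\{\|y\|\le r\}$ in its affine hull. It provides a point $z$, an orthonormal basis $w_i$ and numbers $a_i\ge0$ such that

$$z+G\subset K_r\subset z+dG,\qquad G=\Big\{\sum_ia_it_iw_i:\sum_it_i^2\le1\Big\}.$$

Superscripts denote coordinates in this basis. Both $0$ and $y_k/\max\{1,\|y_k\|/r\}$ lie in $K_r$, so

$$|y_k^i|\le2da_i(1+Y/r).\tag7$$

Let $N(p)=\max_{x\in G}x^Tp$. Since $z+G\subset K$, we have $N(\tilde p_j)\le(y_j-z)^T\tilde p_j$. As $\|z\|\le r$ and $\sum_{j\le k}\tilde p_j=\Xi_k-y_k$,

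$$\sum_{j\le k}N(\tilde p_j)\le H_k+r(\|\Xi_k\|+Y).\tag8$$

*Approximation of the noise.* Choose $L>0$ such that $\chi_k=\|\zeta_k\|\|\xi_k\|1_{\{\|\zeta_k\|>L\}}$ has mean at most $M$. Call the axis $i$ *thin* if $a_i\le4L$, and *thick* otherwise.

On a thin axis, put $\tau_i=a_i/(4\sqrt d)\le L$, and let $R_0^i,\dots,R_\ell^i$ attain $V_\ell(w_i,\tau_i)$. On a thick axis, put $R_k^i=\zeta_k^i$. The thin part of $R_k$ lies in $G/4$. So does the thick part whenever $\|\zeta_k\|\le L$. Consequently,

$$2|R_k^T\tilde p_k|\le N(\tilde p_k)+2\chi_k,\qquad\|R_k\|\le L+\|\zeta_k\|.\tag9$$

*Energy estimate.* Let $s_k=y_k+R_k$ and $\beta_k=\xi_k+R_k-R_{k-1}$, so that $s_k-s_{k-1}=\beta_k-\tilde p_k$. On a thin axis, use

$$(s_k^i)^2-(s_{k-1}^i)^2\le2s_k^i\beta_k^i-2s_k^i\tilde p_k^i.$$

On a thick axis, $\beta_k^i=m_k^i$, and

$$(s_k^i)^2-(s_{k-1}^i)^2\le2s_{k-1}^im_k^i+(m_k^i)^2-2s_k^i\tilde p_k^i.$$

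By (7), $|s_k^i|\le9d^{3/2}\tau_i(1+Y/r)$ on thin axes. Moreover,

$$\sum_{i\text{ thin}}\tau_i\sum_{k\le\ell}|\beta_k^i|\le\ell(D+dL\Delta_\ell(L)).$$

Summing over axes and times, and using (8) and (9), we get for every $k\le\ell$

$$\begin{aligned}\|s_k\|^2+H_k\le{}&\|R_0\|^2+18d^{3/2}\ell(D+dL\Delta_\ell(L))(1+Y/r)+2\max_{j\le\ell}|I_j|\\&+\sum_{j\le\ell}(\|m_j\|^2+2\chi_j)+r\Big(\max_{j\le\ell}\|\Xi_j\|+Y\Big),\end{aligned}\tag{10}$$

where $I_j=\sum_{k\le j}\sum_{i\text{ thick}}(y_{k-1}^i+\zeta_{k-1}^i)m_k^i$. The axes are $\mathcal F_0$-measurable, so $I_j$ is a martingale. The thin coordinates of $R_k$ may depend on the future, but they are used only pathwise.

Let $x^2=r^{-2}E(Y^2+H_\ell)$, which is finite. Stationarity and square integrability give $\|\max_{k\le\ell}\|\zeta_k\|\|_2=o(\sqrt\ell)$. By Lemma 2, $\ell\operatorname{tr}\Gamma\le13r^2$. For large $\ell$, Doob's inequality therefore gives $E\max_j\|\Xi_j\|\le Cr$, with $C$ absolute. Davis's (1970) inequality, followed by the Cauchy–Schwarz inequality, gives

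$$E\max_j|I_j|\le CE\Big(\sum_j(I_j-I_{j-1})^2\Big)^{1/2}\le C'r^2(1+x).$$

By (5), the second term on the right of (10) also has mean at most $Cr^2(1+x)$ for large $\ell$. Finally, $Y^2+H_\ell$ is at most three times the right-hand side of (10), plus $2\max_k\|R_k\|^2$. Hence $x^2\le C''(1+x)$ with $C''$ absolute, which proves the lemma. □

## 4. Mean-square error analysis

Put $\vartheta_n=\theta_n-\theta_*$ and $Q_0=Q-\theta_*$. The algorithm can be written as

$$\vartheta_{n+1}=\vartheta_n+\gamma(v_{n+1}-p_{n+1}),\qquad v_{n+1}=A_{n+1}\vartheta_n+\xi_{n+1}+\varepsilon_{n+1}.$$

The term $\varepsilon_{n+1}=-(\alpha\lambda)^{n+1}\bar e_0\delta_{n+1}$ tends to zero in $L^2$ as $n\to\infty$, uniformly in $\gamma$ and $Q\in\mathcal Q$. The correction $p_n$ satisfies

$$x^Tp_n\le\vartheta_n^Tp_n\quad\text{for all }x\in Q_0.\tag{11}$$

Taking $x=\vartheta_{n-1}$ shows that $\|p_n\|^2+\|v_n-p_n\|^2\le\|v_n\|^2$. Let

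$$h_n=\gamma^{-1}\vartheta_n^Tp_n\ge0,\qquad q_n=-2p_n^T\zeta_n-\|p_n\|^2,$$

and $U_n=1+\|A_n\|+\|\xi_n\|+\|\zeta_n\|+\|Z_n\|$. The sequence $U_n$ is stationary and square integrable.

Below, $\gamma$ is small and constants $C$ do not depend on it. A quantity is $o(1)$ if the upper limit in $n$ of its absolute value tends to zero with $\gamma$.

The symbol $\langle a\rangle$ denotes the limit of $N^{-1}\sum_{n\le N}Ea_n$ along a free ultrafilter. On sequences with bounded means, this operation is linear, monotone and shift invariant. None of the estimates depends on the ultrafilter, so they apply to all limit points of the averages.

*Outline of the results of Section 4:* Lemma 4 is an energy balance in which projection enters only through $h_n$ and $q_n$. Lemma 5 is used to evaluate these terms for a fixed set. Lemma 6 constructs the sets giving the lower bound in Theorem 3. The upper bound follows from Lemmas 3 and 4.

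**Lemma 4.** *Uniformly in $Q\in\mathcal Q$, we have $\mathcal E(Q,\gamma)\le C\gamma$, $\langle h\rangle\le C$ and*

$$E\big(U_{n+1}^2(\|\vartheta_n\|+\|\vartheta_{n+1}\|)\big)=o(1),\qquad\|v_n-\xi_n\|_2=o(1),\tag{12}$$

$$2\gamma^{-1}\langle\|\vartheta\|_S^2\rangle+2\langle h\rangle=\operatorname{tr}\Gamma+\langle q\rangle+o(1).\tag{13}$$

*If $\mu\in[\mu_{\min},\mu_{\max}]$, $\|x\|_S^2\ge\mu\|x\|^2$ on $Q_0$, and $\nu=2\mu\gamma$, then*

$$2\mu\gamma^{-1}\mathcal E(Q,\gamma)\le\operatorname{tr}\Gamma+\limsup_{n\to\infty}\sum_{k=0}^{n-1}\nu(1-\nu)^kEq_{n-k}+o(1).\tag{14}$$

**Proof:** Let $\Lambda_n=E(\|\vartheta_n\|^2+2\gamma\vartheta_n^T\zeta_n+2\gamma\vartheta_n^TZ_n\vartheta_n)$. Lemma 1 and the identity

$$\|\vartheta_{n+1}\|^2=\|\vartheta_n+\gamma v_{n+1}\|^2-2\gamma^2h_{n+1}-\gamma^2\|p_{n+1}\|^2$$

give

$$\Lambda_{n+1}-\Lambda_n=-2\gamma E\|\vartheta_n\|_S^2+\gamma^2E\big(\|v_{n+1}\|^2+2v_{n+1}^T\zeta_{n+1}-2h_{n+1}+q_{n+1}\big)+\gamma^2\eta_n,\tag{15}$$

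where

$$|\eta_n|\le2E\big(\|Z_{n+1}\|\|v_{n+1}\|(\|\vartheta_n\|+\|\vartheta_{n+1}\|)\big)+2\rho\gamma^{-1}E\|\varepsilon_{n+1}\|.$$

Since $\|v_n\|\le CU_n+\|\varepsilon_n\|$ and $|\Lambda_n-E\|\vartheta_n\|^2|\le C\gamma$, it follows that $\Lambda_{n+1}\le(1-2\mu_{\min}\gamma)\Lambda_n+C\gamma^2$ for large $n$. Hence $\mathcal E(Q,\gamma)\le C\gamma$.

For every $L$, the first expression in (12) is at most

$$L^2E(\|\vartheta_n\|+\|\vartheta_{n+1}\|)+2\rho E(U_0^2;U_0>L).$$

This proves the first relation in (12). That relation implies the second, as well as $\eta_n=o(1)$ and $\Lambda_n=E\|\vartheta_n\|^2+\gamma o(1)$. By (4), equation (15) becomes

$$\Lambda_{n+1}-\Lambda_n=-2\gamma E\|\vartheta_n\|_S^2+\gamma^2(\operatorname{tr}\Gamma-2Eh_{n+1}+Eq_{n+1}+o(1)).$$

Averaging gives (13). Since $E|q_n|\le C$, it also gives $\langle h\rangle\le C$. Dropping $h_{n+1}$ and iterating gives (14). □

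**Lemma 5.** *Let $F:R^d\to R$ have a Lipschitz gradient. Let $\iota_{n+1}=0$ if $\nabla F$ vanishes on the segment $[\vartheta_n,\vartheta_{n+1}]$, and $\iota_{n+1}=1$ otherwise. Then, uniformly in $Q\in\mathcal Q$,*

$$\big|\langle\nabla F(\vartheta)^Tp\rangle-\langle\nabla F(\vartheta)^TA_*\vartheta\rangle\big|\le C_F\gamma\langle U^2\iota\rangle.$$

**Proof:** By Taylor's formula,

$$\gamma^{-1}(F(\vartheta_{n+1})-F(\vartheta_n))=\nabla F(\vartheta_n)^Tv_{n+1}-\nabla F(\vartheta_{n+1})^Tp_{n+1}+O(\gamma\|v_{n+1}\|^2\iota_{n+1}).$$

Let $\Psi_n(x)=\nabla F(x)^T(\zeta_n+Z_nx)$. By Lemma 1,

$$E\,\nabla F(\vartheta_n)^T(v_{n+1}-\varepsilon_{n+1}-A_*\vartheta_n)=E(\Psi_n(\vartheta_n)-\Psi_{n+1}(\vartheta_n)).$$

Replacing $\Psi_{n+1}(\vartheta_n)$ by $\Psi_{n+1}(\vartheta_{n+1})$ causes an error of at most $C\gamma U_{n+1}\|v_{n+1}\|\iota_{n+1}$. After averaging, the telescoping terms and the terms containing $\varepsilon_n$ vanish. □

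**Proof of Theorem 1:** The case $Q=\{\theta_*\}$ is trivial. Otherwise, write $\Pi=\Pi_Q$. In this proof, constants and $o(1)$ terms may depend on $Q$. Within its span, $Q_0$ contains a ball with some center $z$ and radius $a>0$. By (11),

$$a\|\Pi p_n\|\le\vartheta_n^Tp_n-z^Tp_n.\tag{16}$$

*The term $q_n$.* Let $N=\lceil1/\gamma\rceil$. By Lemma 4, $E\vartheta_n^Tp_n=o(1)$ and

$$\sum_{k=n+1}^{n+N}Ep_k=\sum_{k=n+1}^{n+N}Ev_k-\gamma^{-1}E(\vartheta_{n+N}-\vartheta_n)=N\,o(1).$$

By (16), the average of $E\|\Pi p_k\|$ over this window is $o(1)$.

Put $q_n'=-2(\Pi p_n)^T\zeta_n-\|\Pi p_n\|^2$. For every $L$,

$$E|q_n'|\le CL\,E\|\Pi p_n\|+CE(U_0^2;U_0>L)+o(1).$$

Moreover, $(I-\Pi)p_n=(I-\Pi)v_n$. Together with (4) and (12), these facts give

$$\frac1N\sum_{k=n+1}^{n+N}E|q_k'|=o(1),\qquad E(q_n-q_n')=-\operatorname{tr}((I-\Pi)\Gamma)+o(1).\tag{17}$$

In view of (13), it remains to show that $\langle h\rangle\to0$.

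*The term $h_n$ away from the solution.* Fix $t>0$ and take $F(x)=(\|x\|-t)_+^2$. Then $\nabla F(x)^TA_*x\le0$ and

$$\nabla F(\vartheta_n)^Tp_n\ge\gamma h_n1_{\{\|\vartheta_n\|\ge2t\}},\qquad\iota_{n+1}\le(\|\vartheta_n\|+\|\vartheta_{n+1}\|)/t.$$

Lemma 5 and (12) yield

$$\langle h1_{\{\|\vartheta\|\ge2t\}}\rangle\to0.\tag{18}$$

*The term $h_n$ near the solution.* The function $F(x)=\|x\|z^Tx$ has a Lipschitz gradient which vanishes at $0$, and

$$\big|\nabla F(\vartheta_n)^Tp_n-\|\vartheta_n\|z^Tp_n\big|\le\|z\|\gamma h_n.$$

Lemmas 4 and 5 give $|\langle\|\vartheta\|z^Tp\rangle|\le C\gamma$. Multiplying (16) by $\|\vartheta_n\|$ and averaging, we obtain

$$\langle\|\vartheta\|\|\Pi p\|\rangle\le C\gamma.\tag{19}$$

For every $\epsilon>0$, there is $t>0$ such that $x^Ty\le\epsilon\|x\|$ whenever $x\in Q_0$, $\|x\|<2t$, and $y$ is a unit outward normal at $x$. Otherwise there would be violating pairs with $x_k\to0$ and $y_k\to y$. The limit $y$ is an outward normal at $0$, so

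$$x_k^Ty_k\le x_k^T(y_k-y)=o(\|x_k\|),$$

a contradiction.

Since $\Pi p_n$ is an outward normal at $\vartheta_n$, relations (18) and (19) give $\limsup_{\gamma\to0}\langle h\rangle\le C\epsilon$. As $\epsilon$ is arbitrary, the proof is complete. □

For an orthonormal basis $w_1,\dots,w_d$ and slopes $0<\omega_i\le d^{-1/2}$, consider the pyramid

$$Q=\theta_*+\{x:\ 0\le w_d^Tx\le\rho/2,\ \ |w_i^Tx|\le\omega_iw_d^Tx\ \text{ for }i<d\}.\tag{20}$$

It belongs to $\mathcal Q$ and has nonempty interior.

**Proof of Theorem 2:** The lower bound in (1) follows from Theorem 1, because $\mathcal E\ge\mathcal E_S/\mu_Q^+$.

For the upper bound, use (14) with $\mu=\mu_Q^-$, and split the sum into windows of length $N=\lceil1/\gamma\rceil$. By (17), the contribution of $q_n'$ is at most $\nu N(1-(1-\nu)^N)^{-1}o(1)=o(1)$. The remaining terms add up to $\operatorname{tr}(\Pi_Q\Gamma)+o(1)$.

Finally, for the sets (20), both $\mu_Q^-$ and $\mu_Q^+$ tend to $w_d^TSw_d$ as the slopes tend to zero. Choosing $w_d$ as an extreme eigenvector of $S$ proves the remaining claims. □

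**Lemma 6.** *Let $d\ge2$, let $w_1,\dots,w_d$ be orthonormal, and let $\tau_i>0$. Suppose that $J=\sum_{i<d}\tau_iT(w_i,\tau_i)>0$. Put $\sigma=w_d^TSw_d$ and $\omega=(\gamma\sigma/J)^{1/2}$. Let $Q$ be the pyramid (20) with $\omega_i=\omega\tau_i$. Then*

$$\liminf_{\gamma\to0}\gamma^{-1}\|\langle\vartheta\rangle\|_S^2\ge J.$$

**Proof:** Put $\kappa_n=\omega\gamma^{-1}w_d^T\vartheta_n\ge0$. By (20) and Lemma 4,

$$|w_i^T\vartheta_n|\le\gamma\tau_i\kappa_n\quad(i<d),\qquad\limsup_{n\to\infty}E\kappa_n\le C.\tag{21}$$

*Balance along the axis.* Applying (11) to the vertices of the base of the pyramid gives

$$w_d^Tp_n+\omega\sum_{i<d}\tau_i|w_i^Tp_n|\le2\gamma h_n/\rho.$$

Lemma 5 with $F(x)=w_d^Tx$, together with (21), gives

$$\langle w_d^Tp\rangle=-\sigma\langle w_d^T\vartheta\rangle+O(\gamma)=-\omega J\langle\kappa\rangle+O(\gamma).$$

Since $\langle h\rangle\le C$, it follows that

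$$J\langle\kappa\rangle\ge\sum_{i<d}\tau_i\langle|w_i^Tp|\rangle-o(1).\tag{22}$$

*Corrections across the axis.* Fix $i<d$ and $\ell$. With $R_k=-w_i^T\vartheta_{n+k}/\gamma$, we have

$$w_i^Tp_{n+k}=w_i^Tv_{n+k}+R_k-R_{k-1},\qquad\max_{0\le k\le\ell}|R_k|\le\tau_i\Big(\kappa_n+\omega\sum_{j=1}^\ell\|v_{n+j}\|\Big).$$

Let $V_\ell^{(n)}$ be $V_\ell$ computed from $\xi_{n+1},\dots,\xi_{n+\ell}$. Its definition, (6) and (12) imply

$$\sum_{k=1}^\ell E|w_i^Tp_{n+k}|\ge EV_\ell^{(n)}(w_i,\tau_i\kappa_n)-o(1).$$

Since $0\le T\le E\|\xi_1\|$, for every $L$ we have

$$\ell^{-1}EV_\ell^{(n)}(w_i,\tau_i\kappa_n)\ge ET(w_i,\tau_i\kappa_n)-E\Delta_\ell(L)-E\|\xi_1\|\Pr(\tau_i\kappa_n>L).$$

Average over $n$, and let $\gamma\to0$, then $\ell\to\infty$, then $L\to\infty$. By (5), (21) and Jensen's inequality,

$$\langle|w_i^Tp|\rangle\ge T(w_i,\tau_i\langle\kappa\rangle)-o(1).$$

By (22), every limit point $k$ of $\langle\kappa\rangle$ as $\gamma\to0$ therefore satisfies

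$$Jk\ge\sum_{i<d}\tau_iT(w_i,\tau_ik).$$

If $k<1$, the right-hand side is at least $J$, which is impossible. Thus $\liminf\langle\kappa\rangle\ge1$. Finally, (21) gives $\gamma^{-1}\|\langle\vartheta\rangle\|_S^2=J\langle\kappa\rangle^2+o(1)$. □

**Proof of Theorem 3:** In any positive sum defining $D$, relabel the basis so that the last term is the smallest. Lemma 6 and $\langle\|\vartheta\|_S^2\rangle\ge\|\langle\vartheta\rangle\|_S^2$ then give the lower bound in (3). In particular, $D$ is finite by Lemma 4. Its positivity was shown in Lemma 2. The Euclidean lower bound follows from $\mathcal E\ge\mathcal E_S/\mu_{\max}$.

For the upper bounds, fix $\ell$. Choose an $\mathcal F_n$-measurable $\hat\vartheta\in Q_0$ with finitely many values and $\|\hat\vartheta-\vartheta_n\|\le\gamma^2$. Define $y_k$ and $\tilde p_k$ as in Lemma 3, with $K=(Q_0-\hat\vartheta)/\gamma$ and the noise $\xi_{n+k}$. As projection is nonexpansive,

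$$\|y_k-\gamma^{-1}(\vartheta_{n+k}-\hat\vartheta)\|\le\gamma+\sum_{j\le k}\|v_{n+j}-\xi_{n+j}\|.$$

By (12), $\|\tilde p_k-p_{n+k}\|_2=o(1)$ for $k\le\ell$, uniformly in $Q$. Hence

$$Eq_{n+k}=E\tilde q_k+o(1),\qquad\tilde q_k=-2\tilde p_k^T\zeta_{n+k}-\|\tilde p_k\|^2.\tag{23}$$

Take first $\ell=1$. Maximizing $\tilde q_1$ subject to $\|\tilde p_1\|\le\|\xi_{n+1}\|$ gives $\operatorname{tr}\Gamma+Eq_{n+1}\le2D'+o(1)$. By (13) and (14), the bounds involving $D'$ follow.

For general $\ell$,

$$\|y_k+\zeta_{n+k}\|^2=\|y_{k-1}+\zeta_{n+k-1}+m_{n+k}\|^2-2y_k^T\tilde p_k+\tilde q_k.$$

Let $M>d^{3/2}D$ and let $\ell$ be large. Taking expectations, summing, and applying Lemma 3 and (23), we get

$$\operatorname{tr}\Gamma+\frac1\ell\sum_{k=1}^\ell Eq_{n+k}\le2C_0M+\frac2\ell E\|\zeta_0\|^2+o(1).$$

The right-hand side therefore bounds $\operatorname{tr}\Gamma+\langle q\rangle$ in (13). It also bounds the right-hand side of (14) with $\mu=\mu_{\min}$, because $E|q_n|\le C$ and the weights change by a factor $1+O(\gamma)$ within a block of length $\ell$. Letting $\gamma\to0$, then $\ell\to\infty$, then $M\downarrow d^{3/2}D$ completes the proof. □

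## 5. Special cases

Suppose first that the discounted cost function equals $\theta^T\phi$ for some $\theta$. By the Bellman equation, the temporal differences at $\theta$ have zero conditional means. Hence $\theta=\theta_*$, $\zeta_n=0$ and $D'=\frac12\operatorname{tr}\Gamma$. Theorems 2 and 3 then determine the uniform constant exactly.

**Corollary 1.** *Let A1–A4 hold and $d\ge2$. If the discounted cost function lies in the span of the features, then*

$$\lim_{\gamma\to0}\sup_{Q\in\mathcal Q}\gamma^{-1}\mathcal E(Q,\gamma)=\operatorname{tr}\Gamma/(2\mu_{\min}).$$

Thus the uniform and the fixed-set constants can differ only in the presence of approximation error.

For comparison, the classical constant is recovered when the solution is an interior point.

**Corollary 2.** *Let A1–A4 hold, let $\theta_*$ be interior to $Q\in\mathcal Q$, and let $B$ solve $A_*^TB+BA_*=-I$. Then $\gamma^{-1}\langle\|\vartheta\|^2\rangle\to\operatorname{tr}(B\Gamma)$.*

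**Proof:** Repeat the computation of (15) with the inner product $x^TBy$, and use (4) and (12). This gives

$$\gamma^{-1}\langle\|\vartheta\|^2\rangle=\operatorname{tr}(B\Gamma)-2\gamma^{-1}\langle\vartheta^TBp\rangle-\langle2p^TB\zeta+p^TBp\rangle+o(1).$$

Now (16) holds with $z=0$, so $\|p_n\|\le\gamma h_n/a$. The second term on the right vanishes in the limit because $\langle h\rangle\to0$. The third vanishes by the truncation used for (17). □

## 6. Examples

The standard basis of $R^d$ is denoted by $u_1,\dots,u_d$. Both chains below are finite, irreducible and aperiodic, so A1–A3 hold with a stationary start.

### 6.1. Tabular features

Let $X_n=(I_n,Y_n)$ be independent and uniform on $\{1,\dots,d\}\times\{-1,1\}$. Take $\phi(X_n)=u_{I_n}$, $c(X_n,X_{n+1})=Y_{n+1}$ and $\lambda=0$. Then $\theta_*=0$, $\Gamma=I/d$ and $A_*=-S$. The eigenvalues of $S$ are $(1-\alpha)/d$, once, and $1/d$ otherwise.

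By Corollary 2, the time-averaged Euclidean error for a ball around $\theta_*$ is asymptotic to

$$\frac\gamma2\Big(d-1+\frac1{1-\alpha}\Big).$$

By Theorem 1, fixed thin pyramids around the direction $(1,\dots,1)$ bring its leading term arbitrarily close to

$$\frac\gamma2\cdot\frac d{1-\alpha}.$$

A correct and tighter constraint can thus replace the sum of the dimension and the horizon by their product.

### 6.2. Costs that cancel over time

Let $d=2$ and $N\ge1$, and let $\alpha,\lambda$ be arbitrary. Let $I_n$ be independent and uniform on $\{1,2\}$, and let

$$W_{n+1}=W_n+1_{\{I_n=1\}}\pmod{2N}.$$

Denote by $\psi(w)\in\{0,\dots,N\}$ the distance from $w$ to $0$ on the cycle. Take

$$X_n=(W_n,I_{n-1},I_n),\qquad\phi(X_n)=u_{I_n}-\alpha\lambda u_{I_{n-1}},\qquad c(X_n,X_{n+1})=\psi(W_{n+1})-\psi(W_n).$$

Condition A4 holds because $\phi$ takes the values $(1-\alpha\lambda)u_1$ and $(1-\alpha\lambda)u_2$. The trace telescopes to $\bar e_{n+1}=u_{I_n}$. Hence $\theta_*=0$, $A_*$ does not depend on $N$, and

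$$\xi_{n+1}=(\psi(W_{n+1})-\psi(W_n))u_1,\qquad\zeta_n=(N/2-\psi(W_n))u_1,\qquad\Gamma=0.$$

By Theorems 1 and 2, both errors are $o(\gamma)$ for every fixed $Q\in\mathcal Q$.

On the other hand, $\psi(W_n)$ completes monotone runs of height $N$ at rate $1/(2N)$. Each run contributes at least $N-2\tau$ to the truncated variation, so $T(u_1,N/4)\ge1/4$. Moreover, $D'\le E(\|\xi_1\|\|\zeta_1\|)\le N/4$. Lemma 6 with $w_1=u_1$ and Theorem 3 give

$$\frac N{16}\le\liminf_{\gamma\to0}\sup_{Q\in\mathcal Q}\frac{\mathcal E_S(Q,\gamma)}\gamma\le\limsup_{\gamma\to0}\sup_{Q\in\mathcal Q}\frac{\mathcal E_S(Q,\gamma)}\gamma\le\frac N4.$$

For $N=1$, we have $D'=1/16$, so the limit exists and equals $1/16$. Both the bound of Lemma 6 and the bound $D'$ are then attained.

As $N$ grows, $\|\phi\|\le2$, $|c|\le1$ and $\|\xi_n\|\le1$, while $A_*$ and $\Gamma=0$ remain unchanged. Therefore no uniform constant can be expressed through these quantities alone.

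## 7. Conclusion

The constant in the linear error bound for projected temporal-difference learning has been analyzed for stationary chains satisfying A1–A4. For fixed convex sets containing the solution, its best Euclidean value is $\operatorname{tr}\Gamma/(2\mu_{\min})$. In dimension at least two, the uniform constant is instead governed by the truncated variation of the noise, and it can be positive when every fixed set gives an error of smaller order. In the induced norm, it has been determined up to a factor $O(d^{3/2})$. Whether this dependence on the dimension can be removed remains open.
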